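# The Optimization Landscape for Fitting a Symmetric Tensor of Any Rank with a Rank-1 Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Mohlenkamp, and Young proved that when a symmetric rank-2 tensor is fitted with a rank-1 tensor, each non-symmetric stationary point of the error is a global maximum or a saddle. We extend this to real symmetric tensors of order $d\ge3$ and every rank $r<d$, in every dimension. The saddles may be degenerate, but the error always decreases from them to order at most $r$. Both bounds are sharp. For larger rank, the only possible exceptions lie in planes on which the target is harmonic, and over the complex numbers there are none. We also prove that the gradient flow has a symmetric limit from almost every starting point, for generic targets of each rank and for every non-harmonic target in dimension two.

**Key words.** Tensor approximation, symmetric tensors, degenerate saddles, gradient flow, swamps

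**AMS subject classifications.** 15A69, 37N30, 65K10

## 1. Introduction

Let $T\neq0$ be a symmetric tensor of order $d\ge3$ on $\mathbb R^n$, $n\ge2$. We study the approximation
$$T\approx G=a\bigotimes_{i=1}^d x_i,\qquad \|x_i\|=1, \tag{1}$$
in which the factors $x_i$ vary independently. A nonzero $G$ is symmetric exactly when its factors are all parallel. Methods that ignore the symmetry of a target sometimes recover it anyway [9], and we ask when the landscape forces this.

For global minima the answer is known. By a theorem of Banach [2], some best approximation is symmetric. Friedland [5, Lemma 12] showed that for $n=2$ a non-symmetric best approximation requires $T$ to be traceless, or *harmonic*. Carando and Rodríguez [3] showed that the factors of a best approximation span at most a plane, and that in the planar case they determine $T$ on that plane up to scale. The best approximation is symmetric for almost every real target [6], and for every complex target [8].

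A descent method, however, can end at a stationary point that is not a global minimum. Gong, Mohlenkamp, and Young [7, Theorem 14] computed the Hessian at the non-symmetric stationary points of symmetric rank-2 targets. Away from the global maxima, they found that it always has a negative eigenvalue. Their Remark 7 points out the restriction to rank 2, which we remove here.

In sections 2 and 3 we define the order of a saddle and derive the identities that stationarity and symmetry impose on $T$.

In section 4 we analyze the non-symmetric stationary points other than global maxima.

- If the factors span at least three dimensions, then one of four explicit moves, which do not depend on $T$, decreases the error to order at most three.
- If they span a plane on which $T$ is not harmonic, then the error decreases to order at most $\operatorname{rank}T$.
- These give our main result, Theorem 5: if $\operatorname{rank}T<d$, then all these points are saddles of order at most $\operatorname{rank}T$.
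- We show that both bounds are sharp, and find the exact codimension of the targets that have a non-symmetric local minimum.

In section 5 we analyze the gradient flow.

- A generic change of basis of any target removes all non-strict, non-symmetric saddles.
- For $n=2$, such saddles attract only a set of measure zero even when they are present.

In section 6 we treat partially symmetric and complex targets.

The main lessons are as follows.

1. Non-symmetric local minima first appear at rank $d$.
2. Non-symmetric saddles with no negative curvature already appear at rank 3 when $d\ge4$. An analysis of the Hessian alone therefore cannot extend [7, Theorem 14].
3. In the angular parameter space of [7], the harmonic targets are the only ones for which the flow fails to produce symmetry almost surely.

## 2. Analysis Framework

This section fixes terminology for degenerate saddles and states the outside results that we use. Let $E$ be a real-analytic function on a product of spheres.

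### 2.1. The Order of a Saddle

The *descent order* of a stationary point $x$ is the least integer $k$ for which there are a smooth curve $\gamma$ with $\gamma(0)=x$ and a constant $c>0$ such that
$$E(\gamma(t))\le E(x)-ct^k\qquad\text{for all small }t>0.$$
If $k$ is finite and the Hessian has a positive eigenvalue, we call $x$ a *saddle of order $k$*. Always $k\ge2$, with equality exactly when the Hessian has a negative eigenvalue. Saddles of order 2 are called *strict*. See [1] for a related notion of higher-order saddle.

### 2.2. Background Results

- **(F1)** Every trajectory of $\dot x=-\nabla E(x)$ converges to a single stationary point [11].
- **(F2)** The points whose trajectories converge to strict saddles form a null set. This is [10, Theorem 2] applied to the time-one map, and the saddles need not be isolated.
- **(F3)** A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset. A semialgebraic set with empty interior is null. See [4].

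## 3. Fitting a Symmetric Tensor with a Rank-1 Tensor

Subsection 3.1 reduces (1) to a problem on spheres. Subsection 3.2 finds directions of zero curvature at non-symmetric stationary points, and subsection 3.3 introduces harmonic tensors.

### 3.1. Notation and the Error

We view $T$ as a symmetric multilinear form and put $f(x)=T(x_1,\dots,x_d)$ for $x\in(S^{n-1})^d$. The *rank* of $T$ is the least number of real separable tensors, symmetric or not, that sum to $T$. Fixing arguments or restricting to a subspace cannot increase it.

As in [7], we fix $\lambda\ge0$ and minimize $\|T-G\|^2+\lambda a^2$ over $a$. This leaves
$$E(x)=\|T\|^2-\frac{f(x)^2}{1+\lambda}.$$
The zeros of $f$ are the global maxima of $E$, and they form a null set. We call a stationary point $x$ *nontrivial* if $\sigma=f(x)\ne0$. Replacing $T$ by $-T$ if necessary, we assume $\sigma>0$, so that descent for $E$ is ascent for $f$, to the same order. We call $x$ *symmetric* if its factors are all parallel.

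### 3.2. Gradient and Hessian

At a nontrivial stationary point,
$$T(x_1,\dots,x_{i-1},w,x_{i+1},\dots,x_d)=\sigma\langle x_i,w\rangle\qquad\text{for all } i,w. \tag{2}$$
Let $T_{ij}$ be the symmetric bilinear form obtained by inserting $x_k$ for all $k\ne i,j$. For $v_i\perp x_i$, the value of $f$ at the normalized vectors $x_i+tv_i$ is $\sigma+t^2Q(v)+O(t^3)$, where
$$Q(v)=\sum_{i<j}T_{ij}(v_i,v_j)-\frac\sigma2\sum_i\|v_i\|^2. \tag{3}$$
Moving a single factor gives $Q<0$, so the Hessian of $E$ has a positive eigenvalue. Hence every nontrivial stationary point of finite descent order is a saddle.

For non-parallel $x_i,x_j$, set
$$c_{ij}=\langle x_i,x_j\rangle,\qquad s_{ij}=\sqrt{1-|c_{ij}|^2},\qquad e_{ij}=\frac{x_j-c_{ij}x_i}{s_{ij}}.$$
Then $e_{ij}$ is a unit vector orthogonal to $x_i$. The next identity, in the case of global minima, is also the starting point of [3, 5, 8].

**Lemma 1.** *At a nontrivial stationary point with $x_i,x_j$ non-parallel, $T_{ij}(e_{ij},e_{ji})=\sigma$. Thus $Q(v)=0$ when $v_i=e_{ij}$, $v_j=e_{ji}$, and the other components of $v$ vanish.*

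*Proof.* By (2) and symmetry, $T_{ij}(x_j,w)=\sigma\langle x_i,w\rangle$ and $T_{ij}(x_i,w)=\sigma\langle x_j,w\rangle$. Hence $T_{ij}(e_{ij},w)=\sigma\langle e_{ji},w\rangle$. Take $w=e_{ji}$ and use (3). ∎

### 3.3. Harmonic Tensors

Identify a plane $P$ isometrically with $\mathbb C$. A $k$-linear form on $P$ is *harmonic* if it equals $\operatorname{Re}(\omega y_1\cdots y_k)$ for some $\omega\ne0$. This does not depend on the identification. The rank of such a form is known, and we recall the standard substitution argument for the lower bound.

**Lemma 2.** *A harmonic form of order $k\ge2$ has rank $k$. Moreover, with $u_l=e^{\mathrm i(\delta+l\pi)/k}$,*
$$\operatorname{Re}(e^{-\mathrm i\delta}y_1\cdots y_k)=\frac{2^{k-1}}k\sum_{l=0}^{k-1}(-1)^l\prod_{j=1}^k\langle u_l,y_j\rangle. \tag{4}$$

*Proof.* Write $\langle u,y\rangle=(\bar uy+u\bar y)/2$ and expand. A term with $p$ unconjugated $y_j$ carries the factor $\sum_le^{-2\pi\mathrm ipl/k}$. Only $p=0$ and $p=k$ survive, which gives (4).

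For $k=2$ the form is a nonzero multiple of a reflection, so it has rank 2. For $k>2$, take a shortest decomposition and fix $y_k\ne0$ orthogonal to the last factor of one term. The result is harmonic of order $k-1$ and has a shorter decomposition. Induction gives rank at least $k$. ∎

## 4. Analysis with Symmetric $T$ of Any Rank and Asymmetric $G$

We divide the non-symmetric stationary points according to the span of their factors. Subsection 4.1 treats spans of dimension at least three, and subsection 4.2 treats planes. In subsection 4.3 we combine the two cases, and in subsection 4.4 we prove sharpness.

### 4.1. Factors Spanning at Least Three Dimensions

On the span of three independent factors, (2) determines all but three entries of the relevant trilinear form. We average over four moves chosen so that the unknown entries cancel.

**Lemma 3.** *Let $x$ be a nontrivial stationary point such that $x_1,x_2,x_3$ have Gram determinant $\Delta>0$, and put $\kappa=\Delta/(s_{12}s_{13}s_{23})$. For signs $\varepsilon_{ij}=\varepsilon_{ji}$ with $\varepsilon_{12}\varepsilon_{13}\varepsilon_{23}=1$, let*
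$$v_i=t\sum_{j\in\{1,2,3\}\setminus\{i\}}\varepsilon_{ij}e_{ij},\qquad i=1,2,3.$$
*Let $y^\varepsilon(t)$ be $x$ with these three factors replaced by the normalized $x_i+v_i$. Then for all $t>0$,*
$$\max_\varepsilon f(y^\varepsilon(t))\ge\sigma\left(1+\frac{2t^3(\kappa-t)}{1+3t^2+2t^4}\right). \tag{5}$$
*In particular, $x$ is a saddle of order at most 3. Moreover, $\operatorname{rank}T\ge3$.*

*Proof.* Let $S=T(\cdot,\cdot,\cdot,x_4,\dots,x_d)$. By (2),
$$S(x_1,x_2,x_3)=\sigma,\qquad S(x_i,x_i,x_j)=\sigma c_{ki}\quad\text{for }\{i,j,k\}=\{1,2,3\}.$$
No other entries occur in the following expansion:
$$\begin{aligned}
&S(x_2-c_{12}x_1,\ x_3-c_{23}x_2,\ x_1-c_{31}x_3)\\
&\qquad=\sigma\,(1-c_{12}c_{21}-c_{23}c_{32}-c_{31}c_{13}+3c_{12}c_{23}c_{31}-c_{12}c_{23}c_{31}).
\end{aligned} \tag{6}$$
This equals $\sigma\Delta$, so $S(e_{12},e_{23},e_{31})=\sigma\kappa$. Likewise $S(e_{13},e_{21},e_{32})=\sigma\kappa$.

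Let $\mathbb E$ denote the average over the four choices of $\varepsilon$. Each sign has mean zero, and so does each product of two different signs. By (2),
$$S(x_1+v_1,x_2+v_2,x_3+v_3)=\sigma+\sum_{i<j\le3}T_{ij}(v_i,v_j)+S(v_1,v_2,v_3).$$
By Lemma 1, each $T_{ij}(v_i,v_j)$ has mean $\sigma t^2$. In the last term, only the two products that contain all three signs have nonzero mean, and these were just computed. Therefore
$$\mathbb E\,S(x_1+v_1,x_2+v_2,x_3+v_3)=\sigma(1+3t^2+2\kappa t^3). \tag{7}$$

It remains to bound the normalizing factor $N=\prod_{i\le3}(1+\|v_i\|^2)^{1/2}$. With $\{j,k\}=\{1,2,3\}\setminus\{i\}$, we have
$$L=\sum_i\|v_i\|^2=t^2\Big(6+2\sum_i\varepsilon_{jk}\langle e_{ij},e_{ik}\rangle\Big).$$
Thus $\mathbb EL=6t^2$ and $\mathbb EL^2\le48t^4$. The arithmetic-geometric mean inequality and Taylor's theorem give
$$N\le(1+L/3)^{3/2}\le1+L/2+L^2/24,$$
so $\mathbb EN\le1+3t^2+2t^4$. The left side of (7) is at most $\max_\varepsilon f(y^\varepsilon)\,\mathbb EN$, and (5) follows.

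One of the four analytic functions $f(y^\varepsilon(t))-\sigma$ is therefore at least $\sigma\kappa t^3$ along a sequence $t\to0^+$. Its leading Taylor term is positive and has degree at most 3.

Finally, by (2) and symmetry, each $x_i$ lies in the span of the first factors of any decomposition of $T$. Hence $\operatorname{rank}T\ge3$. ∎

Order 3 does occur. If $T$ is the permanent of $d\times d$ matrices and $x$ is the standard basis, then $Q(v)=-\frac12\sum_{i<j}((v_i)_j-(v_j)_i)^2\le0$.

### 4.2. Factors Spanning a Plane

Suppose that the factors of a nontrivial stationary point span a plane $P\cong\mathbb C$. On $P$ define the symmetric form
$$R(y_1,\dots,y_d)=T(y_1,\dots,y_d)-\sigma\operatorname{Re}\prod_{j=1}^d\bar x_jy_j.$$
For $J\subseteq\{1,\dots,d\}$, let $R_J$ be the value of $R$ with $y_j=\mathrm ix_j$ for $j\in J$ and $y_j=x_j$ otherwise. Then
$$f(x_1e^{\mathrm ih_1},\dots,x_de^{\mathrm ih_d})=\sigma\cos\Big(\sum_jh_j\Big)+\sum_JR_J\prod_{j\in J}\sin h_j\prod_{j\notin J}\cos h_j. \tag{8}$$
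By (2), $R_J=0$ when $|J|\le1$.

**Lemma 4.** *Suppose that $T|_P$ is not harmonic, and let $\nu\ge2$ be the least size of a set $J$ with $R_J\ne0$. Then:*

1. *some $\nu$ of the factors are parallel;*
2. *$x$ is a saddle of order at most $\nu$;*
3. *$\nu\le\operatorname{rank}T$.*

*Proof.* Since $T|_P$ is not harmonic, $R\ne0$, so $\nu$ exists. We first show that
$$R_K=0\quad\text{if }|K|=\nu\text{ and }K\text{ contains }i,j\text{ with }x_i,x_j\text{ non-parallel}. \tag{9}$$
Fix the arguments of $R$ other than $i,j$ as in $R_K$, leaving a symmetric bilinear form $B$. By minimality of $\nu$,
$$B(x_i,x_j)=B(x_i,\mathrm ix_j)=B(\mathrm ix_i,x_j)=0.$$
Hence $B(x_i,\cdot)=0$ and $B(\cdot,x_j)=0$. Since $B$ is symmetric and $x_i,x_j$ span $P$, we get $B=0$. This proves (9).

Choose $J$ with $|J|=\nu$ and $R_J\ne0$. By (9), its factors are parallel, which is the first claim. Since the factors of $x$ span $P$, there is an index $p\notin J$ such that $x_p$ is not parallel to them.

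For $j\in J$ put $h_j=\pm t$, with the product of the signs equal to the sign of $R_J$. Put $h_p=-\sum_{j\in J}h_j$, and set all other $h_j$ to zero. The first term in (8) is then $\sigma$, and only subsets of $J\cup\{p\}$ contribute to the second. By (9), the only contributing subset of size $\nu$ is $J$. Thus
$$f=\sigma+|R_J|t^\nu+O(t^{\nu+1}),$$
which is the second claim.

Let $K$ be obtained from $J$ by replacing one element with $p$. By (9) and minimality, $R_{K'}=0$ for every $K'\subseteq K$. So $R$ vanishes identically once $x_j$ is inserted for all $j\notin K$. The same insertion therefore turns $T|_P$ into a harmonic form of order $\nu$. Lemma 2 gives the third claim. ∎

### 4.3. Classification of the Non-Symmetric Stationary Points

**Theorem 5.** *Let $T$ be a real symmetric tensor of order $d\ge3$ and rank $r$. Let $x$ be a non-symmetric stationary point of $E$ that is not a global maximum. Let $P$ be the span of its factors, and let $m\le d-1$ be the largest number of them that are parallel.*

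- *(a) If $\dim P\ge3$, then $r\ge3$ and $x$ is a saddle of order at most 3.*
- *(b) If $\dim P=2$ and $T|_P$ is not harmonic, then $x$ is a saddle of order at most $\min\{r,m\}$.*
- *(c) If $\dim P=2$ and $T|_P$ is harmonic, then $r\ge d$, and $x$ lies on a $(d-1)$-dimensional torus on which $E$ is constant.*

*In particular, if $r<d$, then $x$ is a saddle of order at most $r$, and every local minimum is symmetric. For arbitrary $r$, every strict local minimum is symmetric.*

*Proof.* Parts (a) and (b) are Lemmas 3 and 4. In case (c), Lemma 2 gives $r\ge d$, and $f$ is constant on
$$\mathcal T=\Big\{(x_1e^{\mathrm ih_1},\dots,x_de^{\mathrm ih_d}):\ \sum_jh_j=0\Big\}.$$
A zero of $f$ is never a local minimum of $E$, since the zero set has empty interior. The final statements follow. ∎

For $r=2$ we recover [7, Theorem 14], including the negative Hessian eigenvalue.

**Remark 6.** Applied to global minima, (a) and (b) recover the restrictions found in [3, 5]. Lemma 3 also gives an explicit gap. Since $\kappa\ge\Delta$ and $\Delta\le1$, taking $t=\Delta/2$ in (5) yields $\max f\ge(1+\Delta^4/15)\sigma$. For stationary points, this is an effective counterpart of [3, Corollary 1.2].

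### 4.4. Sharpness and the Exceptional Targets

Theorem 7 shows that neither the bound on the order nor the bound on the rank can be improved. Theorem 8 measures how often case (c) produces local minima.

**Theorem 7.** *For every $2\le r<d$, some symmetric tensor of rank $r$ on $\mathbb R^2$ has a non-symmetric saddle of order exactly $r$. Some symmetric tensor of rank $d$ on $\mathbb R^2$ has non-symmetric global minima.*

*Proof.* Take the vectors $u_l$ from (4) with $k=r$ and $\delta=\pi/4$. None has real part zero, because $4l+1$ is odd. Define
$$T=\frac{2^{r-1}}r\sum_{l=0}^{r-1}(-1)^l(\operatorname{Re}u_l)^{r-d}\,u_l^{\otimes d},\qquad x=(1,\dots,1,e^{\mathrm i\pi/4}).$$
By (4), $T$ agrees with $\operatorname{Re}(e^{-\mathrm i\pi/4}y_1\cdots y_d)$ whenever at least $d-r$ arguments equal $1$. Hence (8) holds with $\sigma=1$ and with $R_J=0$ for $|J|<r$. That is,
$$f=\cos\Big(\sum_jh_j\Big)+O(\|h\|^r).$$
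So $x$ is stationary and has descent order at least $r$. By Theorem 5, its order is at most $\operatorname{rank}T\le r$. Both the order and the rank therefore equal $r$.

The form $\operatorname{Re}(y_1\cdots y_d)$ has rank $d$, and every tuple of unit vectors with $y_1\cdots y_d=1$ is a global minimum. This last example is known [3, 5]. ∎

For an invertible matrix $A$, write $T_A(y_1,\dots,y_d)=T(Ay_1,\dots,Ay_d)$.

**Theorem 8.** *Among symmetric tensors of order $d$ on $\mathbb R^n$, the nonzero ones that have a non-symmetric local minimum form a semialgebraic set of codimension exactly $(d-2)(n-1)+1$.*

*Proof.* The set is semialgebraic by quantifier elimination. For a plane $P$, let $\mathcal V_P$ be the space of symmetric $T$ such that $T|_P$ is harmonic or zero and
$$T(w,y_2,\dots,y_d)=0\qquad\text{for }w\in P^\perp\text{ and }y_j\in P. \tag{10}$$
It has codimension $(d-1)+d(n-2)$.

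A non-symmetric local minimum $x$ falls under Theorem 5(c). The nearby points of $\mathcal T$ have the same error, so they are also local minima and satisfy (2). This gives (10) for an open set of unit vectors $y_2,\dots,y_d\in P$, and hence for all of them. So $T\in\mathcal V_P$. Planes depend on $2(n-2)$ parameters, so the codimension is at least
$$(d-1)+(d-2)(n-2)=(d-2)(n-1)+1.$$

Conversely, fix $P$ with orthogonal projection $\pi$, and let $T_0=\operatorname{Re}\prod_j\pi y_j$. For $T\in\mathcal V_P$ near $T_0$, write $T|_P=\operatorname{Re}(\omega\prod_j y_j)$. The torus on which $\omega\prod_jy_j>0$ consists of stationary points of equal value. At such a point for $T_0$, with $\pi v_j=\mathrm ih_jy_j$, formula (3) reads
$$Q(v)=-\tfrac12\Big(\sum_jh_j\Big)^2-\tfrac12\sum_j\|v_j-\pi v_j\|^2.$$
This is negative definite normal to the torus. By continuity and compactness, the same holds for nearby $T\in\mathcal V_P$. Their tori thus consist of local minima of $E$, and contain non-symmetric points.

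Let $B$ range over the $2(n-2)$-dimensional space of skew matrices with $BP\subseteq P^\perp$ and $BP^\perp\subseteq P$. It suffices to show that $(B,T)\mapsto T_{\exp B}$, with $T\in\mathcal V_P$, is an immersion at $(0,T_0)$. Its derivative in the direction $(B,\dot T)$, evaluated on the arguments in (10), is $\operatorname{Re}((Bw)y_2\cdots y_d)$. If the derivative vanishes, then $BP^\perp=0$. Skewness gives $B=0$, and then $\dot T=0$. ∎

## 5. Transit Past Saddles

A non-strict saddle can attract an open set, as $t^3$ does at $t=0$. Thus Theorem 5 does not by itself determine the limits of the flow. We say that the flow *symmetrizes* if its limit is symmetric for almost every starting point. We prove this for generic targets in subsection 5.1, and decide it for all targets with $n=2$ in subsection 5.2.

### 5.1. Generic Targets of Each Rank

Call $T$ *regular* if all its nontrivial non-symmetric stationary points are strict saddles. An arbitrary perturbation of $T$ can change its rank, so we perturb the inner product instead.

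**Theorem 9.** *For every symmetric $T\ne0$ and almost every invertible $A$, the tensor $T_A$ is regular. Consequently, almost every symmetric tensor is regular. For every $r$ and all nonzero $c_1,\dots,c_r$, the tensor $\sum_{l=1}^rc_lu_l^{\otimes d}$ is regular for almost all $u_1,\dots,u_r\in\mathbb R^n$. The flow symmetrizes for every regular target.*

*Proof.* The substitution $z_i=Ay_i$ turns the problem for $T_A$ into the problem for $T$ with the inner product $g=(AA^{\mathsf T})^{-1}$. Where $T(z)\neq0$, put
$$F_g(z)=\log|T(z_1,\dots,z_d)|-\frac12\sum_k\log g(z_k,z_k).$$
This function is invariant under rescaling each $z_k$. So $T_A$ fails to be regular exactly when $F_g$ has a non-symmetric stationary point with negative semidefinite Hessian. Call such a $g$ bad. The derivatives of $F_g$ are rational, so the bad set is semialgebraic.

Suppose that it has interior. By (F3), on some open set there is a $C^1$ choice $z(g)$ of such a point, with $g(z_k,z_k)=1$ for all $k$. Fix $g_0$ in this set, and choose $i,j$ with $z_i,z_j$ non-parallel at $g_0$. Let $v$ be the vector from Lemma 1, formed with $g_0$. The Hessian $H$ of $F_{g_0}$ satisfies $H(v,v)=0$. Since $H$ is semidefinite, $H(v,\cdot)=0$.

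Keeping $v$ fixed, differentiate the identity $dF_g(z(g))[v]=0$ at $g_0$ in a direction $\dot g$. The motion of $z$ contributes $H(v,\dot z)=0$. Since $g_0(z_k,v_k)=0$, what remains is
$$0=\sum_k\dot g(z_k,v_k)=\frac{2\dot g(z_i,z_j)-c_{ij}\big(\dot g(z_i,z_i)+\dot g(z_j,z_j)\big)}{s_{ij}}.$$
As $z_i,z_j$ are independent, we can choose $\dot g(z_i,z_j)=1$ and $\dot g(z_i,z_i)=\dot g(z_j,z_j)=0$. This is a contradiction. Hence the bad set is null, and so is its preimage under the submersion $A\mapsto(AA^{\mathsf T})^{-1}$.

By Fubini's theorem, there is a single $A$ for which $T_A$ is regular for almost every $T$. Since $T\mapsto T_A$ is a linear isomorphism, almost every $T$ is regular. The same argument applies to the tuples $(u_l)$, on which $A$ acts by $u_l\mapsto A^{\mathsf T}u_l$.

Finally, almost every trajectory starts with $f\ne0$, and $|f|$ does not decrease along it. For a regular target, (F1) and (F2) then show that the limit is almost always symmetric. ∎

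### 5.2. All Targets with $n=2$

Write $x_j=e^{\mathrm i\alpha_j}$, so that $f$ is a function of the angles $\alpha\in\mathbb R^d$ used in [7]. Where $f>0$, the gradient flow of $E$ has the same oriented orbits as
$$\dot\alpha=\nabla f(\alpha). \tag{11}$$
Choose orthonormal coordinates $(s,\eta)\in\mathbb R\times\mathbb R^{d-1}$ with $s=d^{-1/2}\sum_j\alpha_j$. In these coordinates write
$$\nabla^2f=\begin{bmatrix}p&b^{\mathsf T}\\ b&C\end{bmatrix}.$$
Define
$$V=\prod_{i<j}|\sin(\alpha_i-\alpha_j)|,\qquad\rho=V^{-2/d}.$$
Both depend only on $\eta$.

Lemma 10 shows that the weight $\rho$ cancels the divergence in $\eta$ and has finite mass near non-symmetric points. Its first identity is of the kind familiar from the Calogero–Sutherland operator [12]. Lemma 11 uses the weight to show that a non-strict saddle cannot absorb a set of positive measure.

**Lemma 10.** *The set $V\ne0$ is invariant under (11), and on it $\frac{d}{dt}\log\rho=-\operatorname{tr}C$. Moreover, $\rho$ is integrable near every non-symmetric point.*

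*Proof.* Let $D_{ij}=\partial_{\alpha_i}-\partial_{\alpha_j}$. Since $T_{ij}$ is symmetric,
$$f=\beta\cos(\alpha_i-\alpha_j)+\operatorname{Re}\big(\zeta e^{\mathrm i(\alpha_i+\alpha_j)}\big),$$
with $\beta$ and $\zeta$ independent of $\alpha_i,\alpha_j$. Thus
$$D_{ij}f=-2\beta\sin(\alpha_i-\alpha_j),\qquad D_{ij}^2f=-4\beta\cos(\alpha_i-\alpha_j).$$
The first formula shows that each set $\alpha_i-\alpha_j\in\pi\mathbb Z$ is invariant. Away from these sets,
$$\frac d{dt}\log\rho=-\frac2d\sum_{i<j}\cot(\alpha_i-\alpha_j)D_{ij}f=-\frac1d\sum_{i<j}D_{ij}^2f=-\operatorname{tr}C.$$
The last step uses $\frac1d\sum_{i<j}D_{ij}^2=\sum_j\partial_{\alpha_j}^2-\partial_s^2$.

At a non-symmetric point, group the factors into classes of parallel vectors. Each class has size $m<d$. In terms of the angular displacements $h_j$, the weight $\rho$ is locally bounded by a constant times a product over the classes of the expressions
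$$\prod_{i<j}|h_i-h_j|^{-2/d}=\prod_i\Big(\prod_{j\ne i}|h_i-h_j|^{-m/d}\Big)^{1/m}\le\frac1m\sum_i\prod_{j\ne i}|h_i-h_j|^{-m/d},$$
where the indices range over one class. Since $m/d<1$, each summand is integrable on bounded sets. ∎

**Lemma 11.** *Suppose that $T$ is not harmonic. Let $x$ be a non-symmetric stationary point with $f(x)>0$ that is not a strict saddle. Then there is a closed ball $U$ about $x$ such that the points whose forward orbits under (11) stay in $U$ form a null set.*

*Proof.* By Lemma 4 we have $\nu\ge3$. Scale $T$ so that $d\sigma=1$. Then (8) gives $\nabla^2f(x)=\operatorname{diag}(-1,0,\dots,0)$ in the coordinates $(s,\eta)$. Choose $U$ so small that:

- $U$ contains no symmetric point;
- $f>0$ and $\|\nabla^2f-\nabla^2f(x)\|\le1/10$ on $U$;
- the measure $\mu=\rho\,d\eta$ is finite on the projection $U'$ of $U$ to the $\eta$ coordinates.

The last requirement can be met by Lemma 10, since $\rho$ does not depend on $s$.

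Fix $s_0$. Let $\Phi_t(\eta)$ be the $\eta$ component at time $t$ of the solution starting at $(s_0,\eta)$. Let $W$ be the set of $\eta$ with $V(\eta)\ne0$ for which this solution stays in $U$ for all $t\ge0$. By Fubini's theorem, it suffices to prove $\mu(W)=0$.

*Step 1: $\Phi_t$ is injective on $W$.* We use a standard invariant cone argument. Since $U$ is convex, the difference $u=(\delta s,\delta\eta)$ of two solutions in $U$ satisfies $\dot u=H(t)u$ with $\|H(t)-\nabla^2f(x)\|\le1/10$. So does any solution of the variational equation along an orbit in $U$. For $q=\|\delta\eta\|^2-(\delta s)^2$ we get
$$\dot q\ge2(\delta s)^2-\tfrac15\|u\|^2,$$
which is positive when $q=0$ and $u\ne0$. Hence the inequality $q>0$ persists. Applied to differences of solutions, this gives injectivity.

Applied to the variational equation, it shows that $D\Phi_t$ is invertible at points of $W$. It also shows that the hyperplane $\delta s=0$ is carried to a graph $\delta s=\xi(t)\cdot\delta\eta$, with $\|\xi(t)\|<1$ and $\xi(0)=0$.

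*Step 2: $\Phi_t$ does not decrease $\mu$ on $W$.* On this graph, the variational equation gives
$$\frac{d}{dt}\delta\eta=(C+b\xi^{\mathsf T})\,\delta\eta,\qquad\dot\xi=b-(C-pI)\xi-(b\cdot\xi)\xi.$$
On $U$ we have $p\le-9/10$ and $\|C\|\le1/10$, so $C-pI$ is positive definite. Therefore $\xi\cdot\dot\xi\le(b\cdot\xi)(1-\|\xi\|^2)$. Liouville's formula and Lemma 10 now give
$$\frac d{dt}\log\big(\rho(\Phi_t)\det D\Phi_t\big)=b\cdot\xi\ge-\frac12\frac d{dt}\log(1-\|\xi\|^2).$$
Integrating from $0$ yields $\rho(\Phi_t(\eta))\det D\Phi_t(\eta)\ge\rho(\eta)$. By injectivity and change of variables,
$$\mu(\Phi_t(W'))\ge\mu(W')\qquad\text{for all measurable }W'\subseteq W. \tag{12}$$

*Step 3: $\mu(W)=0$.* By (F1), each orbit that stays in $U$ converges to a stationary point in $U$. This point is nontrivial and non-symmetric, so by Lemma 4 it has two parallel factors. Hence $V(\Phi_t(\eta))\to0$ for every $\eta\in W$.

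Given $\epsilon>0$, the sets
$$W_k=\{\eta\in W:V(\Phi_t(\eta))\le\epsilon\text{ for all }t\ge k\}$$
increase to $W$. By (12) with $t=k$, each has measure at most $\mu(U'\cap\{V\le\epsilon\})$, so the same bound holds for $W$. This bound tends to zero with $\epsilon$, because $\mu(U')<\infty$ and $\{V=0\}$ is null. ∎

**Theorem 12.** *Let $T\ne0$ be a symmetric tensor on $\mathbb R^2$, of order $d\ge3$ and any rank. The flow symmetrizes if and only if $T$ is not harmonic. In particular, it symmetrizes whenever $\operatorname{rank}T<d$.*

*Proof.* If $T$ is harmonic, then $f$ depends only on $s$. All differences $\alpha_i-\alpha_j$ are then conserved, so almost every limit is non-symmetric.

Otherwise, cover the non-strict, non-symmetric stationary points with $f>0$ by the interiors of countably many balls from Lemma 11. An orbit of (11) converging to such a point stays in one of these balls from some integer time on. The time-$k$ maps are diffeomorphisms, so the starting points of these orbits form a null set. The region $f<0$ is handled by passing to $-T$, and strict saddles are excluded by (F2). Almost every trajectory starts with $f\ne0$ and so, by (F1), has a nontrivial stationary limit. That limit is therefore almost always symmetric. The last statement follows from Lemma 2. ∎

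For $n\ge3$ we have proved that the flow symmetrizes only for regular targets. Whether it does so for every target of rank less than $d$ is not decided here.

## 6. Analysis with Partially Symmetric or Complex $T$

Suppose that a real tensor $T$ is symmetric only in a set $I$ of at least three directions. Freezing the other factors of a nontrivial stationary point leaves a stationary point of a symmetric tensor of order $|I|$ and no larger rank. Theorem 5 then gives the following.

**Corollary 13.** *If $\operatorname{rank}T<|I|$, then every nontrivial stationary point whose factors in $I$ are not all parallel is a saddle of order at most $\operatorname{rank}T$.*

For a complex target, conjugating its entries gives a complex multilinear form $T$ with $E(x)=\|T\|^2-|T(x)|^2/(1+\lambda)$. Parallel now means proportional over $\mathbb C$. The next theorem extends [8, Lemma 1] from global minima to all stationary points.

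**Theorem 14.** *For a complex symmetric tensor of order $d\ge3$ and any rank, every nontrivial non-symmetric stationary point is a saddle of order at most 3. If its factors span a complex plane, it is a strict saddle.*

*Proof.* Multiply $T$ by a phase so that $\sigma=T(x)>0$. With $\langle x,w\rangle=x^*w$, equation (2) and Lemma 1 hold as written. Since $|T|\ge\operatorname{Re}T$, it suffices to increase $\operatorname{Re}T$.

Suppose that three factors are independent. Formula (6) still holds, and its real part is $\sigma\Delta$. The proof of Lemma 3 then gives (5) for $\operatorname{Re}T$, with $\operatorname{Re}\langle e_{ij},e_{ik}\rangle$ in the formula for $L$. So the order is at most 3.

Suppose instead that the factors span a plane. Among a non-parallel pair and any third factor, one is parallel to neither of the other two. Label it $x_1$, and the others $x_2,x_3$. Then $e_{13}=\zeta e_{12}$ for some $|\zeta|=1$. For $|\theta|=1$, put
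$$v_1=\sqrt2\,\theta e_{12},\qquad v_2=\bar\theta e_{21},\qquad v_3=\bar\theta\zeta e_{31},$$
with the other components zero. By Lemma 1, $T_{12}(v_1,v_2)=T_{13}(v_1,v_3)=\sqrt2\,\sigma$. Choose $\theta$ so that $T_{23}(v_2,v_3)\ge0$. Then (3) gives $Q(v)\ge(2\sqrt2-2)\sigma>0$, so the saddle is strict. ∎

## References

[1] A. Anandkumar and R. Ge, *Efficient approaches for escaping higher order saddle points in non-convex optimization*, in Conference on Learning Theory, 2016.

[2] S. Banach, *Über homogene Polynome in $(L^2)$*, Studia Math., 7 (1938), pp. 36–44.

[3] D. Carando and J. T. Rodríguez, *Symmetric multilinear forms on Hilbert spaces: where do they attain their norm?*, Linear Algebra Appl., 563 (2019); arXiv:1810.09373.

[4] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[5] S. Friedland, *Best rank one approximation of real symmetric tensors can be chosen symmetric*, Front. Math. China, 8 (2013); arXiv:1110.5689.

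[6] S. Friedland and G. Ottaviani, *The number of singular vector tuples and uniqueness of best rank-one approximation of tensors*, Found. Comput. Math., 14 (2014), pp. 1209–1242.

[7] X. Gong, M. J. Mohlenkamp, and T. R. Young, *The optimization landscape for fitting a rank-2 tensor with a rank-1 tensor*, SIAM J. Appl. Dyn. Syst., 17 (2018).

[8] R. Hübener, M. Kleinmann, T.-C. Wei, C. González-Guillén, and O. Gühne, *The geometric measure of entanglement for symmetric states*, Phys. Rev. A, 80 (2009); arXiv:0905.4822.

[9] T. G. Kolda, *Numerical optimization for symmetric tensor decomposition*, Math. Program., 151 (2015); arXiv:1410.4536.

[10] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program., 176 (2019); arXiv:1710.07406.

[11] S. Łojasiewicz, *Sur les trajectoires du gradient d'une fonction analytique*, in Seminari di Geometria 1982–1983, Università di Bologna, 1984, pp. 115–117.

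[12] B. Sutherland, *Exact results for a quantum many-body problem in one dimension. II*, Phys. Rev. A, 5 (1972), pp. 1372–1376.
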